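# The critical joint error for posterior recovery from a conditional Wasserstein GAN under an arbitrary noise law

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional Wasserstein GAN with full gradient penalty is trained to reproduce the joint law of an inferred vector and its measurement, but it is used to sample the posterior. This work determines how small the joint error $\varepsilon$ must be for the posterior to be recoverable from $N$ measurements with i.i.d. additive noise. The noise law, prior and forward map are arbitrary, apart from finite first moments.

The answer depends on one number, $\Theta=Nh(\varepsilon)$, where $h(\varepsilon)$ is the squared Hellinger distance between the noise law and its convolution with $\mathcal N(0,\varepsilon^2)$. If $\Theta$ is small, a weighted Gaussian perturbation of the measurement recovers the posterior with mean error $O(\varepsilon+\Theta^{1/6})$. If $\Theta$ exceeds a fixed power of $\log N$, every procedure fails on some linear problem. Up to logarithms, the critical joint error is therefore $N^{-1/4}$ for smooth noise, $N^{-1/3}$ for Laplace noise and $N^{-1}$ for uniform noise.

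For Gaussian noise the whole minimax rate is found, again up to logarithms. In terms of the mutual information $I$ it is $\varepsilon^{4/5}I^{1/5}$, with no dependence on dimension.

## 1. Introduction

In a probabilistic inverse problem one observes a noisy response of a physical system and seeks the conditional distribution of its inputs, the posterior. When the prior is known through samples and the forward model is a computer code, it is natural to fit a conditional generator to simulated pairs.

Adler and Öktem [2] did this with a conditional Wasserstein GAN (cWGAN) whose critic is Lipschitz in the inferred vector. Ray, Murgoitio-Esandi, Dasgupta and Oberai [1] made the critic Lipschitz in the measurement as well, through a full gradient penalty (Full-GP). The idealized loss is then the Wasserstein-1 distance between the true and generated joint laws. They also proposed evaluating the generator at Gaussian perturbations of the measurement, and applied the method to problems with thousands of measurements.

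A small joint distance does not by itself make the generated conditionals accurate [3]. It does so under regularity assumptions. Blanchet et al. [4] obtain a square-root bound for Lipschitz conditional kernels. Acciaio et al. [5], extending [6], obtain the sharp exponent $k/(k+1)$ for densities of Sobolev order $k$. Other work passes from a mean posterior error to a pointwise one [7], or from an error in the prior to an error in the posterior [8].

These results leave two questions raised by [1] unanswered. How accurate must training be as the number of measurements grows, if the prior, forward map and generator have no regularity? And can some procedure tolerate much larger errors than perturbing the measurement does?

In this work we answer both questions for every i.i.d. additive noise law. Let $R_N(\varepsilon)$ be the best mean posterior error that a joint error $\varepsilon$ can guarantee. Theorem 4.1 states that

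$$
R_N(\varepsilon)\le 2\varepsilon+6\,(Nh(\varepsilon))^{1/6},\qquad
R_N(\varepsilon)\ge 0.45\ \text{ if }\ Nh(\varepsilon)\ge C(\log eN)^C,
$$

where $C$ is an absolute constant. Thus a joint error $\varepsilon$ is tolerable essentially when a Gaussian perturbation of size $\varepsilon$ in every coordinate cannot be detected in the noise. A weighted form of the perturbation in [1] attains the upper bound. Theorem 4.2 refines the result for Gaussian noise.

The first inequality follows from a smoothing argument of the kind used in [4]. The second is the main contribution. It uses random coding and soft covering [9], secret sharing [10, 11], and recursive majorities, whose sensitivity was studied in [12]. To our knowledge, the characterization and the multiscale argument that extends the construction to every noise law are new.

The manuscript is arranged as follows. Section 2 formulates the problem and Section 3 describes the evaluation procedure. Section 4 contains the theorems, their proofs and a comparison with [1]. Section 5 treats particular noise laws, and Section 6 concludes.

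## 2. Background

### 2.1. Problem setup

Consider the model

$$
Y=\mathcal F(X)+\eta,\qquad X\in\mathbb R^{N_X},\quad Y\in\mathbb R^N,\quad \eta\sim f^{\otimes N},
$$

where $\eta$ is independent of $X$ and $f$ is a probability measure on $\mathbb R$. A *problem* is a choice of $N_X$, a prior and a Borel map $\mathcal F$. We write $\mu$ for the law of $(X,Y)$ and $\mu_{X|Y}$ for the posterior.

**Assumption 2.1.** The vectors $X$, $\mathcal F(X)$ and $\eta$ have finite first moments.

Let $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$, and that the affinity $1-H^2/2$ is multiplicative over products and is at least $1-\mathrm{TV}$. With $\gamma_\sigma=\mathcal N(0,\sigma^2)$, define

$$
h(\sigma)=H^2(f,f*\gamma_\sigma)>0 .
$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2. Conditional GANs

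A generator $g(z,y)$ with random latent input $z$ defines a kernel $\mu^g_{X|Y}$ and a joint law $\mu^g=\mu^g_{X|Y}\mu_Y$. The idealized Full-GP loss is $W_1(\mu,\mu^g)$ for the Euclidean distance. Optimization and sampling errors enter our analysis only through this number.

An *evaluation rule* receives $g$, $\mu_Y$ and $\varepsilon$, and returns a kernel $\hat\mu(\cdot|y)$. Its error is

$$
\mathrm{Err}(\mu,\hat\mu)=\int \overline W\big(\mu_{X|Y}(\cdot|y),\hat\mu(\cdot|y)\big)\,d\mu_Y(y),
$$

where $\overline W$ is the Wasserstein distance for the cost $\min(|x-x'|,1)$. For a class of problems, put

$$
R(\varepsilon)=\inf_{\text{rules}}\ \sup\big\{\mathrm{Err}(\mu,\hat\mu):\ \mu\text{ in the class},\ W_1(\mu,\mu^g)\le\varepsilon\big\}.
$$

We write $R_N$ when the class consists of all problems with $N$ measurements and noise law $f$. Our lower bounds remain valid if the rule also knows $\mathcal F$.

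## 3. Evaluation by weighted perturbation

For $\sigma>0$, define

$$
\hat\mu^\sigma(\cdot|y)=
\frac{\int \mu^g_{X|Y}(\cdot|y')\,e^{-|y-y'|^2/2\sigma^2}\,d\mu_Y(y')}
{\int e^{-|y-y'|^2/2\sigma^2}\,d\mu_Y(y')}. \tag{1}
$$

When $\mu_Y$ has a density $p_Y$, this is the large-sample limit of the following procedure.

1. Draw $\tilde y^{(i)}\sim\mathcal N(y,\sigma^2\mathrm{Id})$ and independent latent inputs $z^{(i)}$.
2. Give the sample $g(z^{(i)},\tilde y^{(i)})$ a weight proportional to $p_Y(\tilde y^{(i)})$.

The procedure of [1] uses equal weights. The weights in step 2 make (1) exactly the posterior of the generated joint law after Gaussian noise is added to its measurement.

## 4. Convergence analysis

### 4.1. Smoothing estimates

For a finite signed measure $\vartheta$ on $\mathbb R^{N_X}\times\mathbb R^N$, let $\|\vartheta\|_*=\sup|\int\varphi\,d\vartheta|$. The supremum is over Borel functions $\varphi$ with values in $[0,1]$ that are 1-Lipschitz in $x$. For a Markov kernel $K$ on $\mathbb R^N$, let $\mu K$ be the joint law obtained by applying $K$ to the measurement. Call $K$ *$\lambda$-Lipschitz* if $\mathrm{TV}(K(y,\cdot),K(y',\cdot))\le\lambda|y-y'|$.

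**Lemma 4.1.** Let $\mu,\nu$ be joint probability measures.

(a) $\mathrm{Err}(\mu,\nu_{X|Y})\le2\|\mu-\nu\|_*$.

(b) If $K$ is $\lambda$-Lipschitz, then $\|\mu K-\nu K\|_*\le(1+\lambda)W_1(\mu,\nu)$.

*Proof.* By duality, $\overline W$ is a supremum over a countable family of 1-Lipschitz functions with values in $[0,1]$. Selecting the first nearly optimal one for each $y$ gives $\mathrm{Err}(\mu,\nu_{X|Y})\le\|\mu-\nu_{X|Y}\mu_Y\|_*$. Also

$$
\|\nu-\nu_{X|Y}\mu_Y\|_*\le \mathrm{TV}(\mu_Y,\nu_Y)\le\|\mu-\nu\|_*,
$$

which proves (a). For (b), note that $(x,y)\mapsto\int\varphi(x,y')K(y,dy')$ is $(1+\lambda)$-Lipschitz. ∎

**Lemma 4.2.** For every integer $k\ge1$, $h(\sqrt k\,\sigma)\le k^2h(\sigma)$.

*Proof.* Convolution contracts $H$. Apply the triangle inequality along $f,\ f*\gamma_\sigma,\ \dots,\ f*\gamma_\sigma^{*k}$. ∎

### 4.2. Two measures that are close but distinguishable

In this subsection $D$ exceeds a large absolute constant, $L=\log D$, and $\sigma$ satisfies $h(\sigma)\ge2/D$. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. It remains so after multiplication by a fixed power of $D$. A probability measure on $\mathbb R$ is *admissible* if the integral of $\exp(|u|/(8\sigma D^{1/4}))$ is at most $C$.

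**Proposition 4.1.** There is an absolute constant $C_0$ such that, for every $N\ge DL^{C_0}$, there are probability measures $\pi_0,\pi_1$ on $\mathbb R^N$ with admissible coordinate marginals for which $P_s=\pi_s*f^{\otimes N}$ satisfy

$$
\mathrm{TV}(P_0,P_1)\ge0.9,\qquad W_1(P_0,P_1)\le\sigma L^{C_0}.
$$

It suffices to construct the pair in some dimension at most $DL^{C_0}$, since further coordinates can carry zero signal.

The proof has three ingredients. Lemma 4.3 finds a length scale at which one coordinate transmits a binary letter whose evidence is cheap to weaken. Lemma 4.4 turns a block of coordinates into an erasure channel in which a few received symbols can be erased by a short displacement. Lemma 4.5 arranges the blocks so that erasing about $L^2$ such symbols destroys a secret.

**Lemma 4.3 (One coordinate).** Either the conclusion of Proposition 4.1 holds, or there are $a\in[1/8,2\sqrt D]$, admissible measures $\alpha_\pm$, a positive density $w$ and functions $\rho,v$ with the following properties.

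(a) The measure $f*\alpha_\pm$ has density $w(1\pm a\rho)$, with $a|\rho|\le1/2$ and $1/(16D)\le\int\rho^2w\le1/D$.

(b) The function $v$ is $C^1$, with $|v'|\le1/2$, $|v|\le C\sigma$ and $\int v^2w\le Ca\sigma^2/D$.

(c) Let $\theta$ be a uniform sign, let $Y$ given $\theta$ have density $w(1+\theta a\rho)$, and put

$$
J(\theta,y)=\log\frac{(1+\theta v'(y))\,w(y+\theta v(y))}{w(y)} .
$$

Then $|J|\le C$, $\mathbb EJ^2\le C/D$ and $\mathbb EJ\ge ca/(DL^7)$.

*Proof. Step 1: smoothing.* For $b>0$, let

$$
\ell_b(x)=\frac{e^{-|x|/b}}{2b},\qquad k_b=\ell_b*\ell_b=\frac{(1+|x|/b)e^{-|x|/b}}{4b}.
$$

Direct calculation gives

$$
|k_b'|\le \frac{k_b}b,\quad |k_b''|\le \frac{k_b}{b^2},\quad
b\,\partial_bk_b=4(k_b*\ell_b-k_b),\quad
k_b*k_b\le\Big(1+\frac{x^2}{b^2}\Big)k_b. \tag{2}
$$

For the last inequality, use $(k_1*k_1)(x)=e^{-|x|}(15+15|x|+6x^2+|x|^3)/96$.

For any two probability measures written as $w\pm\psi$,

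$$
\int (d\psi/dw)^2dw\ \le\ H^2(w+\psi,w-\psi)\ \le\ 2\int(d\psi/dw)^2dw. \tag{3}
$$

Put $w_0=\frac12(f+f*\gamma_\sigma)$ and $\psi_0=\frac\kappa2(f-f*\gamma_\sigma)$. By (3), we can choose $\kappa\in(0,1]$ so that $\int(d\psi_0/dw_0)^2dw_0=1/D$. Suppressing the dependence on $b$, define

$$
w=w_0*k_b,\quad \psi=\psi_0*k_b,\quad \rho=\frac\psi w,\quad
\bar\rho=\frac{|\psi_0|*k_b}{w},\quad Q(b)=\int\rho^2w .
$$

The quotient rule, (2) and the Cauchy–Schwarz inequality give

$$
|\rho|\le\bar\rho\le1,\qquad b|\rho'|\le2\bar\rho,\qquad b^2|\rho''|\le6\bar\rho,\qquad \int\bar\rho^2w\le1/D. \tag{4}
$$

*Step 2: amplification.* Set $a=\frac18\max(1,b^2/\sigma^2)$ and

$$
\alpha_\pm=\tfrac12(\delta_0+\gamma_\sigma)*k_b\ \pm\ \tfrac{a\kappa}2(\delta_0-\gamma_\sigma)*k_b .
$$

Suppose $b\ge\sigma$. Taylor's formula, the symmetry of $\gamma_\sigma$, the bound $k_b(x+z)\le e^{|z|/b}k_b(x)$ and $\int z^2e^{|z|}d\gamma_1\le8$ yield

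$$
|\gamma_\sigma*k_b-k_b|\le4(\sigma/b)^2k_b,\qquad
|\gamma_\sigma*k_b'-k_b'|\le C\sigma b^{-2}k_b. \tag{5}
$$

Thus the second term of $\alpha_\pm$ is at most half the first in absolute value. This also holds for $b\le\sigma$, where $a=1/8$. Hence $\alpha_\pm$ are probability measures, $f*\alpha_\pm=w(1\pm a\rho)$, and

$$
a|\rho|\le\tfrac12,\qquad b^2|\rho'|\le C\sigma. \tag{6}
$$

The second bound follows from (4) when $b\le\sigma$ and from (5) otherwise. The measures $\alpha_\pm$ are admissible whenever $b\le4\sigma D^{1/4}$.

*Step 3: choice of scale.* Put $b_0=\sigma/D$, and suppose first that $Q(b_0)\le1/(8D)$. By (3), the measures $w_0\pm\psi_0$ are at Hellinger distance at least $D^{-1/2}$. Their convolutions with $k_{b_0}$ are at distance at most $D^{-1/2}/2$. One of them, say $P$, therefore satisfies $H^2(P,P*k_{b_0})\ge1/(16D)$.

Take the $\lceil100D\rceil$-fold products of $P$ and of $P*k_{b_0}$. Their affinity is below $e^{-3}$, and their $W_1$ distance is at most $2b_0\sqrt{\lceil100D\rceil}\le\sigma$. Since $P$ is $f$ convolved with a mixture of $\delta_0$ and $\gamma_\sigma$, Proposition 4.1 holds in this case.

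Now suppose $Q(b_0)>1/(8D)$. Differentiating with (2), which is justified by $|\rho|\le1$, gives

$$
-bQ'(b)=4\iint(\rho(y)-\rho(y'))^2\,w(y)\,\ell_b(y-y')\,dy\,dy'\ \ge0. \tag{7}
$$

By (6), $Q(4\sigma D^{1/4})\le1/(16D)$. So $Q$ falls from above $1/(8D)$ to $1/(16D)$ over an interval of $\log b$ of length at most $2L$. We can therefore fix $b\in[b_0,4\sigma D^{1/4}]$ with

$$
Q(b)\ge\frac1{16D},\qquad -bQ'(b)\ge\frac1{32DL}.
$$

This gives (a).

In (7), bound $(\rho(y)-\rho(y'))^2$ by $|y-y'|$ times the integral of $\rho'^2$ between $y$ and $y'$. Since $\int_{|z|}^\infty x\,\ell_b(x)\,dx=2b^2k_b(z)$, Fubini's theorem gives

$$
-bQ'(b)\le8b^2\int\rho'^2\,(w_0*k_b*k_b).
$$

On $|x|\le3Lb$ we have $k_b*k_b\le10L^2k_b$, and the remaining mass of $k_b*k_b$ is at most $D^{-2}$. Using $b|\rho'|\le2$, we obtain $-bQ'(b)\le80L^2b^2\int\rho'^2w+32D^{-2}$. Consequently

$$
b^2\int\rho'^2w\ge \frac c{DL^3}. \tag{8}
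$$

*Step 4: the displacement.* Let $v=-L^{-4}b^2\rho'$. Property (b) follows from (4), (6) and $b^2\le8a\sigma^2$.

We have $|(\log w)'|\le1/b$, $|(\log w)''|\le2/b^2$ and $|v'|+|v|/b\le8L^{-4}\bar\rho$. Hence

$$
|J|\le C\bar\rho,\qquad J=\theta\,\frac{(wv)'}w+O(L^{-8}\bar\rho^2).
$$

The marginal density of $Y$ is $w$, and $\mathbb E[\theta|Y]=a\rho(Y)$. So $\mathbb EJ^2\le C/D$. Integration by parts and (8) give

$$
\mathbb EJ\ge aL^{-4}b^2\int\rho'^2w-\frac C{DL^8}\ge\frac{ca}{DL^7}.\qquad∎
$$

From now on assume the second alternative of Lemma 4.3. Put $A=L^{C_2}$, where the absolute constant $C_2\ge16$ will be fixed below, and let $m=\lceil AD/a\rceil$.

**Lemma 4.4 (One block).** There are $p\in[1/3,2/3]$ and $\beta\asymp A^{-1/4}a^{-1/2}$ with the following property. For every alphabet of size $q\le D$ there are laws $G_u$ on $\mathbb R^m$, one for each symbol $u$, which are mixtures of products $\bigotimes_j(f*\alpha_{\theta_j})$ and satisfy:

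(a) $G_u$ is within negligible total variation of a mixture $p\,\Xi+\beta\,\Phi_u+(1-p-\beta)\Psi_u$, where $\Xi$ does not depend on $u$.

(b) There is a law $\Xi'$, not depending on $u$, that can be coupled with each $\Phi_u$ at distance at most $C\sigma\sqrt A$ outside a negligible event.

(c) There is a decoder that returns a symbol or an erasure. Under each $G_u$ it returns a wrong symbol with negligible probability, and an erasure with probability at most $p+CL^2A^{-1/4}\beta$.

*Proof.* Let $\theta$ be uniform on $\{\pm1\}^m$, and let $Y$ given $\theta$ have density

$$
f_\theta(y)=\prod_jw(y_j)(1+\theta_ja\rho(y_j)).
$$

The marginal density of $Y$ is $W=w^{\otimes m}$. The variables $\iota_j=\log(1+\theta_ja\rho(Y_j))$ are i.i.d. and bounded by $\log2$. Because $a|\rho|\le1/2$, both their mean and their variance are comparable to $a^2\int\rho^2w\asymp a^2/D$. Put

$$
M=\lceil e^{m\mathbb E\iota_1}\rceil,\qquad
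\Lambda(\theta,y)=\log\frac{f_\theta(y)}{M\,W(y)},\qquad T=L^2,\qquad T'=A^{1/4}.
$$

Then $M\ge e^{cA}$, $\mathbb E\Lambda\in[-1,0]$ and $\tau^2:=\operatorname{Var}\Lambda\asymp Aa$.

Call $(\theta,y)$ *good* if

$$
\sum_jJ(\theta_j,y_j)\ge2T',\qquad \sum_jv(y_j)^2\le C\sigma^2A .
$$

The first sum has mean at least $cA/L^7$, variance at most $CA$ and bounded summands. The second has mean at most a constant times $\sigma^2A$, and its summands are $O(\sigma^2)$. By Bernstein's inequality, with $C$ large enough, the pair is good outside an event of probability $O(e^{-cA/L^{14}})$, which is negligible.

Call the pair *hidden* if $\Lambda\le-T$. Call it *fragile* if it is good and $-T<\Lambda\le T'$. Let $p$ and $\beta$ be the probabilities of these events. The Berry–Esseen theorem approximates the distribution function of $\Lambda$ by a normal one with error $C/\tau$. Since $T\ll T'\ll\tau$, it gives

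$$
p=\tfrac12+o(1),\qquad \beta\asymp T'/\tau,\qquad
\mathbb P(\Lambda<T)\le p+C(T/T')\beta. \tag{9}
$$

In particular, $\beta\ge1/D$.

The map $\mathcal T_\theta(y)=(y_j+\theta_jv(y_j))_j$ is a diffeomorphism. Given $\theta$, let $\xi_\theta$ be the subprobability density of $Y$ on the hidden event. Let $\xi'_\theta$ be that of $\mathcal T_\theta(Y)$ on the fragile event. For fragile $(\theta,y)$, a change of variables gives

$$
\xi'_\theta(\mathcal T_\theta y)=M\exp\Big(\Lambda(\theta,y)-\sum_jJ(\theta_j,y_j)\Big)W(\mathcal T_\theta y).
$$

Hence both $\xi_\theta$ and $\xi'_\theta$ are at most $Me^{-T}W$. Define $p\,\Xi=\mathbb E_\theta\xi_\theta$ and $\beta\,\Xi'=\mathbb E_\theta\xi'_\theta$.

Draw independent uniform words $\theta(u,i)$ for all symbols $u$ and $1\le i\le M$, and set $G_u=M^{-1}\sum_if_{\theta(u,i)}$. The variance estimate used in soft covering [9] gives

$$
\mathbb E\Big\|\frac1M\sum_i\xi_{\theta(u,i)}-p\,\Xi\Big\|_1
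\le\int\big(e^{-T}W\,p\,\Xi\big)^{1/2}\le e^{-T/2}. \tag{10}
$$

The same bound holds with $\xi'$ and $\beta\,\Xi'$.

The decoder returns the symbol of the first word with $\Lambda(\theta(u,i),y)\ge T$, and an erasure if there is none. Under $G_u$, a word belonging to another symbol is independent of $Y$. Since $\mathbb E_\theta f_\theta=W$, Markov's inequality shows that it passes this test with probability at most $e^{-T}/M$. The expected probability of a wrong symbol is therefore at most $qe^{-T}$.

An erasure requires the transmitted word to have $\Lambda<T$. Given the codebook, the probability of this is an average of $M$ i.i.d. variables in $[0,1]$. Its expected deviation from $\mathbb P(\Lambda<T)$ is at most $M^{-1/2}$.

The sum over $u$ of these four errors has negligible expectation. Fix a codebook for which the sum is negligible. Then (9) gives (c).

Under $G_u$, let $\Phi_u$ be the law of $Y$ given that its pair with the transmitted word is fragile. Let $\Psi_u$ be its law given that the pair is neither hidden nor fragile. The two versions of (10) show that the hidden and fragile probabilities differ negligibly from $p$ and $\beta$, and (a) follows.

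On the fragile event, $\mathcal T_\theta$ moves $Y$ by at most $C\sigma\sqrt A$. The conditional law of the image is within negligible total variation of $\Xi'$, because $\beta\ge1/D$. This proves (b). ∎

A *threshold tree* accepts or rejects sets of its leaves. A leaf accepts the sets that contain it. An internal node with $k$ children and threshold $t\in\{1,\dots,k\}$ rejects when at least $t$ of its children reject.

**Lemma 4.5 (The tree).** There are absolute constants $C_1$ and $\beta_*>0$ such that, for $p\in[1/3,2/3]$ and $1/D\le\beta<\beta_*$, some threshold tree with $n\le L^{C_1}\beta^{-2}$ leaves has the following property. Label the leaves independently as hidden with probability $p$, fragile with probability $\beta$, and neither otherwise. Outside a negligible event, the set of non-hidden leaves is accepted, but it is rejected after deleting at most $\lceil L^2\rceil$ suitable fragile leaves.

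*Proof.* Call a node hidden if it rejects the set of non-hidden leaves. Call it fragile if it accepts this set but rejects it after the deletion of one suitable fragile leaf.

Suppose a tree has a root that is hidden with probability $p_j\in[1/3,2/3]$ and fragile with probability at least $\beta_j$. Join $k=\lceil1/\beta_j\rceil$ copies under a node of threshold $t=\lceil kp_j\rceil$. If $k$ exceeds an absolute constant $k_0$, the new root is hidden with probability $p_{j+1}=\frac12+O(k^{-1/2})\in[1/3,2/3]$.

By Stirling's formula, exactly $t-1$ children are hidden with probability at least $ck^{-1/2}$. Given such a set of hidden children, at least $k/3$ children remain, and each is independently fragile with probability at least $\beta_j$. One of them is fragile with probability at least $1-e^{-1/3}$, and then the root is fragile. Thus the new root is fragile with probability at least $\beta_{j+1}:=\sqrt{\beta_*\beta_j}$, for an absolute constant $\beta_*<1/k_0$.

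Starting from a leaf, we get $\beta_j=\beta_*(\beta/\beta_*)^{2^{-j}}<\beta_*$, so the step can be repeated. Stop at the first $j_*$ with $\beta_{j_*}\ge\beta_*/2$. Then $j_*\le C\log L$, and the number of leaves is at most

$$
\prod_{j<j_*}\frac2{\beta_j}\le(2/\beta_*)^{j_*}(\beta_*/\beta)^2\le L^C\beta^{-2}.
$$

Finally, join $k=\lceil L^2\rceil$ copies with threshold $t=\lceil(p_{j_*}+\beta_{j_*}/2)k\rceil$. By Hoeffding's inequality, outside a negligible event fewer than $t$ children are hidden and at least $t$ are hidden or fragile. Delete one suitable leaf below each fragile child. ∎

*Proof of Proposition 4.1.* Fix $C_2=\max(16,2C_1+12)$, and take the tree for the numbers $p,\beta$ of Lemma 4.4. Then

$$
n\le CL^{C_1}A^{1/2}a\le D/2,\qquad mn\le DL^C .
$$

Choose a prime $q\in(n,2n]$, and apply Lemma 4.4 to the alphabet $\mathbb F_q$.

We use the following standard fact [10, 11]. Applying Shamir's scheme at each node distributes a secret $s\in\mathbb F_q$ as one share $u_i\in\mathbb F_q$ per leaf. The shares of an accepted set determine $s$. The joint law of the shares of a rejected set does not depend on $s$.

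For $s\in\{0,1\}$, draw the shares and then draw independent blocks with laws $G_{u_i}$. Call the resulting law $V_s$. It is the convolution of $f^{\otimes mn}$ with a signal law having admissible marginals.

*The secret can be decoded.* Given the shares, erasures are independent and have probabilities at most $p+\beta'$, where $\beta'=CL^2A^{-1/4}\beta$. Acceptance is monotone, so we may compare with i.i.d. erasures of probability $p+\beta'$. The total variation distance between this pattern and i.i.d. erasures of probability $p$ is at most

$$
C\beta'\sqrt n\le CL^{2+C_1/2}A^{-1/4}\le C/L .
$$

By Lemma 4.5, the unerased set is accepted with probability $1-O(1/L)$. Wrong symbols have negligible probability. Thus $s$ can be recovered with probability $1-O(1/L)$.

*A short displacement removes the secret.* Replace each $G_u$ by the mixture in Lemma 4.4(a), at negligible total cost in total variation. The mixture labels are now i.i.d. and independent of the shares.

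Outside a negligible event, choose the fragile leaves supplied by Lemma 4.5, as a function of the labels alone. Move their blocks independently to the law $\Xi'$, using Lemma 4.4(b). Outside a further negligible event, the total displacement is at most $C\sigma L\sqrt A$.

Given the labels, the new vector depends on the shares only through a rejected set, so its law does not depend on $s$. Gluing the two couplings gives $Y_0\sim V_0$ and $Y_1\sim V_1$ with

$$
|Y_0-Y_1|\le C\sigma L\sqrt A\quad\text{outside a negligible event}. \tag{11}
$$

*Removing the exceptional event.* The noise may have a much larger scale than $\sigma$, so (11) is not yet a bound on $W_1$. Set

$$
P_0=\tfrac12(V_0\otimes V_0+V_1\otimes V_1),\qquad
P_1=\tfrac12(V_0\otimes V_1+V_1\otimes V_0).
$$

Decoding both halves shows that $\mathrm{TV}(P_0,P_1)\ge1-O(1/L)$.

Let $(Y_0',Y_1')$ be a second coupling of $V_0,V_1$, independent of the first, in which the two vectors share the same noise. Admissibility gives $\mathbb E|Y_0'-Y_1'|\le C\sigma D^{1/4}\sqrt{mn}\le\sigma D$. For every 1-Lipschitz $\varphi$,

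$$
\begin{aligned}
\int\varphi\,d(P_0-P_1)
&=\tfrac12\mathbb E\big[\varphi(Y_0,Y_0')-\varphi(Y_1,Y_0')-\varphi(Y_0,Y_1')+\varphi(Y_1,Y_1')\big]\\
&\le\mathbb E\min\big(|Y_0-Y_1|,|Y_0'-Y_1'|\big)\le C\sigma L\sqrt A .
\end{aligned}
$$

The last step uses (11) and independence. Kantorovich–Rubinstein duality completes the proof. ∎

### 4.3. The critical accuracy

**Lemma 4.6.** Let $\pi_0,\pi_1$ have finite first moments, let $P_s=\pi_s*f^{\otimes N}$, and suppose $W_1(P_0,P_1)\le\varepsilon$, where $\varepsilon>0$. Then there are two problems with the same linear forward map and the same $\mu_Y$, and one generator with joint error at most $\varepsilon$ for both, such that every rule has error at least $\frac12\mathrm{TV}(P_0,P_1)$ on one of them.

*Proof.* Let $s$ be a fair bit and draw $U\sim\pi_s$. For small $\omega>0$, consider the priors given by $X=(s,\omega U)$ and $X=(1-s,\omega U)$, with $\mathcal F(x_0,x')=x'/\omega$. Both problems have $\mu_Y=\frac12(P_0+P_1)$.

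Let the generator ignore $y$ and return a fair bit followed by zeros. In either problem its joint error is at most $\omega\mathbb E|U|+\frac12W_1(P_0,P_1)\le\varepsilon$.

Projecting onto the first coordinate shows that the two posteriors at $y$ are at $\overline W$ distance at least $|2\mathbb P(s=1|Y=y)-1|$. This quantity integrates to $\mathrm{TV}(P_0,P_1)$. The rule returns the same kernel in both problems, so the triangle inequality proves the claim. ∎

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for every noise law $f$ with finite first moment, every $N\ge1$ and every $\varepsilon>0$. Let $\Theta=Nh(\varepsilon)$.

(a) $R_N(\varepsilon)\le2\varepsilon+6\Theta^{1/6}$. For $\Theta\le1$, rule (1) with $\sigma=\varepsilon\lceil\Theta^{-1/3}\rceil^{1/2}$ achieves this bound.

(b) If $\Theta\ge C(\log eN)^C$, then $R_N(\varepsilon)\ge0.45$, even when the forward map is linear and known.

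*Proof.* (a) Let $K$ add $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. This kernel is $\sigma^{-1}$-Lipschitz, and (1) is the posterior of $\mu^gK$. Conditioning on $X$ gives $\mathrm{TV}(\mu,\mu K)\le\sqrt{Nh(\sigma)}$. Lemma 4.1 therefore yields

$$
\mathrm{Err}(\mu,\hat\mu^\sigma)\le2\big(\varepsilon+\varepsilon/\sigma+\sqrt{Nh(\sigma)}\big).
$$

For $\Theta\le1$ and the stated $\sigma$, we have $\varepsilon/\sigma\le\Theta^{1/6}$. Lemma 4.2 gives $\sqrt{Nh(\sigma)}\le2\Theta^{1/6}$. For $\Theta>1$ the bound is trivial.

(b) Since $h\le2$, a large $C$ forces $N$ to be large. Set

$$
D=N/(\log N)^{C_0},\qquad k=\lceil(\log N)^{C_0}\rceil,\qquad\sigma=\varepsilon/k .
$$

By Lemma 4.2, $h(\sigma)\ge\Theta/(Nk^4)\ge2/D$. Proposition 4.1 gives a pair in dimension $N$ with $\mathrm{TV}\ge0.9$ and $W_1\le\varepsilon$. Apply Lemma 4.6. ∎

### 4.4. Minimax rates for Gaussian noise

For Gaussian noise we can also find the rate below the threshold, and replace $N$ by quantities that need not grow when a mesh is refined.

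**Theorem 4.2.** Let $f=\mathcal N(0,1)$, $0<\varepsilon\le1$ and $B,I\ge1$. Consider the following classes.

| Class of problems | $S$ | $r$ |
|---|---|---|
| (i) $N$ measurements | $N$ | $\min(1,\varepsilon N^{1/4})$ |
| (ii) Any dimension, $\lvert\mathcal F(X)\rvert\le B$ | $B$ | $\min(1,\varepsilon B^{1/2})$ |
| (iii) Any dimension, $\mathbb E\lvert\mathcal F(X)\rvert^2<\infty$, $I(X;Y)\le I$ | $I$ | $\min(1,\varepsilon^{4/5}I^{1/5})$ |

With $l=\log(eS/\varepsilon)$, each class satisfies

$$
c\,r\,l^{-C}\le R(\varepsilon)\le C\,r\,l .
$$

For class (iii), the upper bound holds without the factor $l$.

*Proof. Upper bounds.* The rule returns the posterior of any joint law $\nu$ in the class with $W_1(\nu,\mu^g)\le\varepsilon$. The true law is one candidate, so $\nu$ exists, and $W_1(\mu,\nu)\le2\varepsilon$. By Lemma 4.1(a), it suffices to bound $\|\mu-\nu\|_*$.

Suppose $K_t$ is $t^{-1/2}$-Lipschitz for $0<t\le1$. For any nodes $t_j\in(0,1]$ and real weights $c_j$, Lemma 4.1(b) gives

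$$
\|\mu-\nu\|_*\le4\varepsilon\sum_j\frac{|c_j|}{\sqrt{t_j}}
+\Big\|\mu-\sum_jc_j\,\mu K_{t_j}\Big\|_1+\Big\|\nu-\sum_jc_j\,\nu K_{t_j}\Big\|_1. \tag{12}
$$

Let $\zeta,\zeta'$ be independent standard Gaussian vectors. For (i), let $K_t$ send $y$ to $y+\sqrt t\,\zeta$. For (ii), let it send $y$ to $(1-t)y+\sqrt{2t-t^2}\,\zeta$. Both kernels are $t^{-1/2}$-Lipschitz. The image $\Gamma_t$ of $\mathcal N(u,\mathrm{Id})$ is $\mathcal N(u,(1+t)\mathrm{Id})$ in (i) and $\mathcal N((1-t)u,\mathrm{Id})$ in (ii). We claim that

$$
\|\partial_t^k\Gamma_t\|_1\le k!\,B_*^k,\qquad B_*=\sqrt N\text{ in (i)},\quad B_*=B\text{ in (ii)}. \tag{13}
$$

In (ii) this follows because the $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$. In (i), compare coefficients in

$$
\int\Gamma_{t+z}\Gamma_{t+z'}/\Gamma_t=\big(1-zz'/(1+t)^2\big)^{-N/2}.
$$

This gives $\int(\partial_t^k\Gamma_t/k!)^2/\Gamma_t\le\binom{N/2+k-1}k\le N^k$, and Cauchy–Schwarz proves (13).

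Take $k=\lceil\log(e/\varepsilon)\rceil$ and $t_j=(2j-1)^2/(4ek^2B_*)$ for $1\le j\le k$. Let $c_j=\prod_{i\ne j}t_i/(t_i-t_j)$ be the Lagrange weights for extrapolation to $t=0$. The interpolation remainder and (13) bound each of the last two terms of (12) by $B_*^k\prod_jt_j\le e^{-k}\le\varepsilon$.

Extending the product for $c_j$ to all $i\ge1$ with $i\ne j$ increases its absolute value. The product formula for the cosine then gives $|c_j|\le4/(\pi(2j-1))$. Hence $\sum_j|c_j|t_j^{-1/2}\le Ck\sqrt{B_*}$, which proves the upper bounds for (i) and (ii).

For (iii), we adapt the idea from sample amplification [13] of using part of the data to estimate the signal. Let $U$ have the equal mixture of the two laws of $\mathcal F(X)$, and put $\hat u(\tilde y)=\mathbb E[U\mid U+\sqrt2\zeta=\tilde y]$. For this mixture, $I(U;U+\zeta)\le I+\log2$.

The identity of Guo, Shamai and Verdú [14] states that, for square-integrable $U$,

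$$
I(U;U+\zeta)=\frac12\int_0^1\mathrm{mmse}(z)\,dz,\qquad
\mathrm{mmse}(z)=\mathbb E\big|U-\mathbb E[U|\sqrt z\,U+\zeta]\big|^2 .
$$

Since $\mathrm{mmse}$ is nonincreasing, $\mathrm{mmse}(1/2)\le4(I+\log2)$. Thus $\hat u$ has mean squared error at most $CI$ under each of the two problems.

Let $K_t$ draw $\tilde Y=y+\zeta$ and return

$$
(1-t)y+\tfrac t2\big(\tilde Y+\hat u(\tilde Y)\big)+\sqrt{t-t^2/2}\;\zeta'.
$$

The output is a fixed function of the Gaussian pair $\big(\tilde Y,\ (1-t)y+\sqrt{t-t^2/2}\,\zeta'\big)$. Comparing the means of two such pairs shows that $K_t$ is $t^{-1/2}$-Lipschitz, whatever the regularity of $\hat u$.

Now apply $K_t$ to $Y=U+\eta$. Given $X$ and $\tilde Y$, the output has law

$$
\mathcal N\Big(\tfrac12(U+\tilde Y)+\tfrac t2(\hat u(\tilde Y)-U),\ \tfrac12\mathrm{Id}\Big).
$$

Its second derivative in $t$ has $L^1$ norm at most $|\hat u(\tilde Y)-U|^2$. Therefore $\|\mu-2\mu K_t+\mu K_{2t}\|_1\le CIt^2$, and the same holds for $\nu$. By (12),

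$$
\|\mu-\nu\|_*\le C(\varepsilon/\sqrt t+It^2).
$$

The choice $t=\frac12(\varepsilon/I)^{2/5}$ proves the upper bound for (iii).

*Lower bounds.* Write $l_N=\log eN$. For every $N\ge1$ there is a pair of signal laws with

$$
|U|\le\sqrt N\,l_N^2,\qquad\mathrm{TV}(P_0,P_1)\ge c,\qquad W_1(P_0,P_1)\le CN^{-1/4}l_N^C. \tag{14}
$$

For bounded $N$, use point masses at zero and at a unit vector. For large $N$, note that $h(\sigma)\ge c\sigma^4$ for $\sigma\le1$. Apply Proposition 4.1 with $D=N/(\log N)^{C_0}$ and $\sigma=CD^{-1/4}$. The signal coordinates then have uniformly exponential tails. Replacing $U$ by zero when some coordinate exceeds $l_N^2$ in absolute value changes both distances by $O(1/N)$, which gives (14).

Replacing each $\pi_s$ by $\alpha\pi_s+(1-\alpha)\delta_0$ multiplies both distances by $\alpha$. Take $\alpha=r/(C'l^{C'})$ with a large absolute constant $C'$, and choose $N$ as follows.

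- In (i), use the given $N$.
- In (ii), use the largest $N$ with $\sqrt N\,l_N^2\le B$. Then $cB^2/l^4\le N\le B^2$.
- In (iii), use $N=\lceil I/r\rceil$. Then $I(X;Y)\le\frac12\mathbb E|U|^2\le\frac12\alpha Nl_N^4\le I$.

In each case $l_N\le Cl$, and the new $W_1$ distance is at most $\varepsilon$. In (iii) this uses $r^{5/4}I^{-1/4}\le\varepsilon$. The problems of Lemma 4.6 belong to the required class, so $R(\varepsilon)\ge c\alpha$. ∎

### 4.5. Comparison with the analysis of [1]

Theorem 4.1 of [1] asserts convergence of the unperturbed conditional expectations at a given measurement. Its proof uses only convergence of the joint laws and boundedness, and these do not suffice.

For example, let $X$ be a fair bit independent of $Y\sim\mathcal N(0,1)$, and let $g_n(y)=\lfloor ny\rfloor\bmod2$. The joint error tends to zero. Yet every generated conditional mean is 0 or 1, while the true one is $1/2$. The step that fails is the choice of a Gaussian width uniformly in $n$. This distinction between joint and conditional convergence is known [3, 4].

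Theorem 4.1 above shows that the perturbation proposed in [1], once weighted, repairs the mean posterior error. It also shows that no other rule has a substantially better threshold.

## 5. Illustrative examples

If $h(\sigma)\asymp\sigma^\alpha$ as $\sigma\to0$, Theorem 4.1 places the critical joint error at $N^{-1/\alpha}$, up to logarithms. In this section constants may depend on $f$.

**Smooth noise.** Every noise law satisfies $h(\sigma)\ge c\sigma^4$ for $\sigma\le1$. To see this, apply Lemma 4.2 with $k=\lceil\sigma^{-2}\rceil$. Comparing characteristic functions shows that $h$ is bounded below on $[1,\sqrt2]$. Hence no noise law tolerates a joint error much above $N^{-1/4}$.

Conversely, suppose $f$ is a positive $C^2$ density with $\int f''^2/f<\infty$. Convolution does not increase this integral, so the heat equation gives $\sqrt{h(\sigma)}\le\frac{\sigma^2}4(\int f''^2/f)^{1/2}$. The critical error is thus $N^{-1/4}$ for Gaussian and logistic noise, and for Student noise with a finite mean.

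**Laplace noise.** For $f=e^{-|x|}/2$ we have $f''=f-\delta_0$, and so

$$
f*\gamma_\sigma-f=\frac12\int_0^{\sigma^2}\big(f*\gamma_{\sqrt t}-\gamma_{\sqrt t}\big)\,dt .
$$

For $\sigma\le1$ the ratio $(f*\gamma_\sigma)/f$ is bounded above and below. Thus $\sqrt{h(\sigma)}$ is comparable to the $L^2(dx/f)$ norm of this difference. The first term has norm $O(\sigma^2)$, and the second has norm comparable to $\sigma^{3/2}$. Hence $h(\sigma)\asymp\sigma^3$, and the critical error is $N^{-1/3}$.

**Uniform noise.** Convolution moves a mass comparable to $\sigma$ out of the support. The value $h(\sigma)$ lies between this mass and twice this mass, so the critical error is $N^{-1}$.

**Noise with an atom.** Here $h(\sigma)$ is at least the mass of the atom for every $\sigma>0$. For large $N$, no positive joint accuracy guarantees a posterior error below $0.45$.

## 6. Conclusions and Outlook

For every i.i.d. additive noise law, the joint accuracy needed for posterior recovery is determined, up to logarithms, by $Nh(\varepsilon)$. This also indicates how to weight the loss. Multiplying the measurement by $\lambda$ in the transport cost replaces $h(\varepsilon)$ by $h(\varepsilon/\lambda)$. For Gaussian noise of standard deviation $s$, a weight of order $N^{1/4}/s$ suffices for a fixed small training error to guarantee a small posterior error. Up to logarithms, such a weight is also necessary.

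The results concern the exact joint distance and errors averaged over the measurement. The lower bounds are worst-case statements whose priors are designed codes, and the powers of the logarithms have not been optimized. The rules use $\mu_Y$ and are not claimed to be computationally efficient. Natural next questions are (i) whether the logarithms can be removed, (ii) what threshold the unweighted perturbation attains, and (iii) what replaces $Nh(\varepsilon)$ for correlated noise.
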